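\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{setspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}

\title{\textbf{On the sharp observable implications of binary instruments: A short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{miranda2026} characterizes the data that are compatible with a valid binary instrument when the treatment is discrete, the outcome is arbitrary, and the shares of response types obey linear restrictions. I give a short, self-contained proof of this theorem. Potential outcomes are taken from three draws per treatment whose laws depend only on the data, and the hypothesis is needed only to choose a subset of the unit interval with a given length. I also prove the accompanying generalized stochastic dominance theorem without network flows: both of its families of inequalities come from the signs of the residuals in one least squares problem, and one inequality per set of treatments is enough.
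\end{abstract}

\onehalfspacing

\section{Introduction}

Take an instrument $Z$, a treatment $X$ with finitely many values, and an outcome $Y$ in an arbitrary measurable space, related through potential treatments and outcomes by
\begin{align}
X&=X(Z)\quad a.s.,\\
Y&=Y(X,Z)\quad a.s.
\end{align}
The instrumental variables (IV) model adds three assumptions: (i) $Z$ is as good as randomly assigned, (ii) the shares of the different responses of $X$ to $Z$ obey given linear restrictions, such as monotonicity, and (iii) $Y(x,z)$ does not depend on $z$. The question is which distributions of $(Y,X,Z)$ this model can produce.

For $Z\in\{z_0,z_1\}$, the main theorem of \citet[Theorem 3.1]{miranda2026} gives the answer. Let $\Psi_x$ be the area lying under both outcome sub-densities of treatment $x$. The model fits the data exactly when some distribution $p$ of $(X(z_0),X(z_1))$ has the observed marginals, obeys the restrictions, and satisfies $p(x,x)\le\Psi_x$ for every $x$. When the restrictions only exclude certain types, his Theorem 4.1 eliminates $p$ and leaves inequalities that generalize first order stochastic dominance (FOSD).

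In this paper I reprove both theorems in full generality. Each proof takes less than a page and quotes no coupling, matching, or duality theorem.

\medskip
\textbf{The argument:} Existing constructions start from $p$ and solve for the outcome densities of each group of units. I fix the outcomes before looking at $p$. For each treatment $x$, make one draw from the overlap of the two sub-densities, and one from the excess of each sub-density over the overlap. Give the overlap draw to everybody. Then, at each instrument value, overwrite it with the excess draw for just enough of the units who take $x$ at that value only. The inequality $p(x,x)\le \Psi_x$ says precisely that there are enough such units.

For the FOSD theorem, fit the two treatment marginals by least squares, subject only to bounds on the individual entries of $p$. The treatments with too little mass at $z_0$ and those with too much at $z_1$ single out one of the inequalities. Unless the fit is exact, that inequality fails.

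\medskip
\textbf{Other related work:} Testable implications of the binary IV model of \citet{imbens1994} were derived by \citet{balke1997} and shown by \citet{kitagawa2015} to be sharp for general outcomes. \citet{kwon2024} first obtained a characterization equivalent to Miranda's main theorem. Their proof and Miranda's are the closest to mine, and section \ref{sec:binary} compares them. \citet{kaido2025} observe that, for binary instruments and support restrictions, sharpness can also be deduced from the coupling theorem of \citet{artstein1983}. \citet{song2024} use the finite version of Strassen's theorem for categorical outcomes. Transportation arguments for falsification go back to \citet{ekeland2010} and \citet{galichon2011}.

Two of the tools used here are borrowed. Splitting two densities into their overlap and their excesses is the classical device behind maximal coupling \citep{lindvall1992}. The least squares objective is the quadratic penalty of \citet{korman2013}, and the first order condition is a finite, zero-cost version of their Lemma 3. They assume feasibility and prove a duality theorem, whereas I use the penalty to prove feasibility. The resulting criterion is a case of the theorems of \citet{gale1957} and \citet{kellerer1964}, which are not assumed below. For an inductive proof of the case without capacities, see \citet{koperberg2022}.

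Section \ref{sec:setup} sets up the model. Section \ref{sec:binary} states the main theorem, section \ref{sec:fosd} the FOSD theorem, and section \ref{sec:many} treats instruments with more values. Section \ref{sec:conclusion} concludes. The proofs are in appendix \ref{app:proofs}, and results carry the same numbers as in \citet{miranda2026}.

\section{Instrument validity: Setup and notation}\label{sec:setup}

\subsection{The IV model}

The treatment takes values in a finite set $\X$, and the outcome in a measurable space $(\Y,\mathcal{B}_Y)$. The instrument takes each value in $\Z=\{z_0,\dots,z_{K-1}\}$ with positive probability. Write $X_k=X(z_k)$, $P_k(x)=\PP[X=x\mid Z=z_k]$, and $P_k(S)=\sum_{x\in S}P_k(x)$. The outcome sub-densities $\phi_{x,k}:\Y\to[0,\infty)$ are defined by
\begin{align}
\PP[X=x,\,Y\in B\mid Z=z_k]=\int_B\phi_{x,k}\,d\mu,\qquad B\in\mathcal{B}_Y,
\end{align}
where $\mu$ is any measure for which they exist. The law of $Y$ is always one such measure.

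\begin{assumption}[Instrument validity]\label{as:valid}
For all $x\in\X$ and $z,z'\in\Z$:
\begin{enumerate}
\item \textbf{Independence:} $(Y(x,z),X(z'))$ is independent of $Z$.
\item \textbf{Exclusion:} $Y(x,z)=Y(x)$ almost surely.
\end{enumerate}
\end{assumption}

The response type of a unit is the vector $\big((X_k)_{k},(Y(x))_{x}\big)\in\X^K\times\Y^{\X}$, and its instrument-response type is $(X_k)_k$. For a distribution $g$ over response types, on the product $\sigma$-algebra, $p_g$ denotes the law of the instrument-response type.

\begin{definition}[Consistency]
A distribution $g$ over response types is consistent with the data if
\begin{align}\label{eq:cons}
g[X_k=x,\,Y(x)\in B]=\int_B\phi_{x,k}\,d\mu\qquad\text{for all }x,\ k,\text{ and }B\in\mathcal{B}_Y.
\end{align}
\end{definition}

Under assumption \ref{as:valid} the law of the response type is consistent, because
\[
\PP[X=x,Y\in B\mid Z=z_k]=\PP[X_k=x,Y(x)\in B\mid Z=z_k]=\PP[X_k=x,Y(x)\in B].
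\]
Conversely, given a consistent $g$, draw the response type from $g$, draw $Z$ independently from its observed law, and put $Y(x,z)=Y(x)$. This model satisfies assumption \ref{as:valid} and reproduces the data. So assumption \ref{as:valid} is compatible with the data exactly when a consistent $g$ exists.

\subsection{Restrictions on instrument-response types}

A distribution over instrument-response types is a vector with finitely many entries, and it may be restricted linearly.

\begin{assumption}[Instrument-response restriction]\label{as:linear}
$A_Zp_g\le r_Z$, where the matrix $A_Z$ is known and the vector $r_Z$ is known or determined by the distribution of $(Y,X,Z)$.
\end{assumption}

Examples are the absence of defiers, a bound on their share, and the requirement that compliers outnumber them.

\section{The binary instrument case}\label{sec:binary}

Let $K=2$, so that $p(a,b)$ is the share of units who take $a$ at $z_0$ and $b$ at $z_1$. Define the overlap of treatment $x$ and its mass by
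\begin{align}
\psi_x=\min\{\phi_{x,0},\phi_{x,1}\},\qquad \Psi_x=\int_{\Y}\psi_x\,d\mu .
\end{align}
In particular, $\Psi_x\le P_k(x)$ for $k=0,1$.

\begin{theorem}[Sharp observable implications of binary instruments]\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item Some consistent distribution $g$ over response types satisfies assumption \ref{as:linear}.
\item Some distribution $p$ on $\X\times\X$ satisfies
\begin{align}
&A_Zp\le r_Z,\label{eq:AZ}\\
&\textstyle\sum_b p(x,b)=P_0(x),\quad \sum_a p(a,x)=P_1(x)&&\text{for all }x\in\X,\label{eq:AX}\\
&p(x,x)\le\Psi_x&&\text{for all }x\in\X.\label{eq:AY}
\end{align}
\end{enumerate}
More precisely, the distributions $p$ in 2 are exactly the $p_g$ with $g$ as in 1.
\end{theorem}

In Miranda's matrix notation, \eqref{eq:AX} is $A_Xp=r_X$ and \eqref{eq:AY} is $A_Yp\le\boldsymbol{\Psi}$. The proof is in appendix \ref{app:binary}. It rests on reading \eqref{eq:AY} as
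\begin{align}\label{eq:room}
\underbrace{P_k(x)-\Psi_x}_{\text{mass of the excess }\phi_{x,k}-\psi_x}\ \le\ \underbrace{P_k(x)-p(x,x)}_{\text{share taking $x$ at $z_k$ only}} .
\end{align}
The outcome $Y(x)$ of a unit who takes $x$ only at $z_k$ is never seen at the other instrument value. Such units can therefore carry the excess, and by \eqref{eq:room} there are enough of them. All other units draw from the overlap, whatever their type.

\medskip
\textbf{Comparison with \citet{miranda2026} and \citet{kwon2024}:} Both papers give always takers an outcome density proportional to $\psi_x$ and construct densities for the remaining groups. Miranda rescales the overlap by $p(x,x)/\Psi_x$, subtracts it from each sub-density, and renormalizes by $P_k(x)-p(x,x)$. He multiplies the results, by cases, into a density over response types, and then checks that its integral is a probability measure consistent with the data. For necessity he partitions $\Y$ according to all orderings of the sub-densities. The longer argument of Kwon and Roth also yields sharp bounds on the extent to which exclusion fails, which I do not pursue.

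In the proof given here no density depends on $p$, and the same draws serve for every $p$. The residual densities of the earlier proofs are present only implicitly, as mixtures, and never have to be written down or checked. Always takers and units who never take $x$ need no separate rule. Since $g$ is the law of a random vector, consistency is the only property left to verify. Necessity is a single union bound.

\section{Generalized FOSD and excluded response types}\label{sec:fosd}

Keep $K=2$ and fix a set $R\subset\X\times\X$ of excluded types. The restriction $p_g(R)=0$ is a special case of assumption \ref{as:linear}. Types outside $R$ are called permitted.

\begin{definition}[Reachable treatments]
For $S\subset\X$, let
\begin{align}
N(S)&=\{b\in\X:(a,b)\notin R\text{ for some }a\in S\},\\
M(S)&=\{b\in\X:(a,b)\notin R\text{ for some }a\in S\setminus\{b\}\}.
\end{align}
\end{definition}

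Thus $N(S)$ holds the treatments that units starting in $S$ can take at $z_1$, and $M(S)\subset N(S)$ holds those they can reach by switching. The set $N(S)$ is the complement of the common lower contour $L_{\ge^R}(S)$ in \citet{miranda2026}. In what follows, a part of a partition may be empty.

\begin{theorem}[Generalized FOSD]\label{thm:fosd}
The following are equivalent:
\begin{enumerate}
\item Some consistent distribution $g$ over response types has $p_g(R)=0$.
\item For every $S\subset\X$,
\begin{align}\label{eq:fosd}
P_0(S)\le P_1(N(S)),
\end{align}
and
\begin{align}\label{eq:tight}
P_0(S)\le P_1(\Lambda)+\sum_{b\in\Lambda'}\Psi_b
\end{align}
for every partition $(\Lambda,\Lambda')$ of $N(S)$ such that (i) $\emptyset\ne\Lambda'\subset S$, (ii) $N(\{b\})\setminus\{b\}\subset\Lambda$ for all $b\in\Lambda'$, and (iii) $N(S\setminus\Lambda')\subset\Lambda$.
\item For every $S\subset\X$,
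\begin{align}\label{eq:one}
P_0(S)\le P_1(M(S))+\sum_{b\in N(S)\setminus M(S)}\Psi_b .
\end{align}
\end{enumerate}
Moreover, \eqref{eq:fosd} holds for every $S$ if and only if some distribution $p$ with $p(R)=0$ satisfies \eqref{eq:AX}.
\end{theorem}

The equivalence of 1 and 2 is Miranda's theorem, and the last sentence is his version without the exclusion restriction. Statement 3 shows that the search over partitions can be dropped. Its meaning is that a unit starting in $S$ either ends in $M(S)$ or stays at some $b\in N(S)\setminus M(S)$, and at most $\Psi_b$ of the population can stay at $b$.

Miranda passes from a circulation problem to a maximum flow problem, invokes the max-flow min-cut theorem, and analyzes the minimum cuts once for each family of inequalities. The proof in appendix \ref{app:fosd} replaces these steps with one partial derivative and one identity.

The ordered model of \citet{angrist1995} is an immediate application.

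\begin{corollary}[Monotone binary instruments]\label{cor:mono}
Let $\X$ be totally ordered. A consistent $g$ with $X_0\le X_1$ almost surely exists if and only if\footnote{Corollary 4.1 of \citet{miranda2026} prints $X>x_{l+1}$ on the right side of the inequality for $x=x_l$. The discussion that follows it there indicates that $X>x_l$ is meant.}
\begin{align}
\PP[X\ge x\mid Z=z_0]\le\Psi_x+\PP[X>x\mid Z=z_1]\qquad\text{for all }x\in\X .
\end{align}
\end{corollary}

\section{The multiple instruments case}\label{sec:many}

The union bound behind \eqref{eq:AY} works for any $K$. It gives Miranda's necessary conditions for general discrete instruments, stated here for the potential outcome as in his proof.

\begin{proposition}\label{prop:many}
If $g$ is consistent, then for every $x\in\X$, every $B\in\mathcal{B}_Y$, and every nonempty $I\subset\{0,\dots,K-1\}$,
\begin{align}
g[\,Y(x)\in B,\ X_k=x\text{ for all }k\in I\,]\le\int_B\min_{k\in I}\phi_{x,k}\,d\mu .
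\end{align}
\end{proposition}

The construction of section \ref{sec:binary} does not extend in the same way. It uses the fact that a unit who takes $x$, but not always, does so at exactly one instrument value. Like \citet{miranda2026}, I claim sharpness only for $K=2$.

\section{Conclusion}\label{sec:conclusion}

With a binary instrument, the exclusion restriction requires only that the units who enter or leave each treatment be numerous enough to carry the excess of its outcome sub-densities. Assigning the excess to them directly proves the sharp characterization. When the restrictions exclude types, a least squares fit of the treatment marginals then produces either a valid distribution of types or a violated FOSD inequality.

\singlespacing
\footnotesize
\normalsize
\onehalfspacing

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for section \ref{sec:binary}}\label{app:binary}

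\begin{proof}[Proof of theorem \ref{thm:main}]
Condition \eqref{eq:AZ} is the same on both sides, so it suffices to show that $p=p_g$ for some consistent $g$ if and only if $p$ satisfies \eqref{eq:AX} and \eqref{eq:AY}.

\medskip
\noindent\underline{\textbf{$1\Longrightarrow2$:}} Taking $B=\Y$ in \eqref{eq:cons} gives \eqref{eq:AX}. Taking $B=\{\phi_{x,0}\le\phi_{x,1}\}$ gives
\[
p_g(x,x)\le g[X_0=x,Y(x)\in B]+g[X_1=x,Y(x)\notin B]
=\int_B\phi_{x,0}\,d\mu+\int_{B^c}\phi_{x,1}\,d\mu=\Psi_x .
\]

\noindent\underline{\textbf{$2\Longrightarrow1$:}} Normalize $\psi_x$ and $\phi_{x,k}-\psi_x$ to probability measures $C_x$ and $E_{x,k}$ on $\Y$, choosing any probability measure when the mass is zero. Then
\begin{align}\label{eq:split}
\int_B\phi_{x,k}\,d\mu=\Psi_x\,C_x(B)+\big(P_k(x)-\Psi_x\big)E_{x,k}(B).
\end{align}
Draw $V_x\sim C_x$ and $W_{x,k}\sim E_{x,k}$ for all $x$ and $k$, and draw $U$ uniformly on $[0,1)$, all independently. Cut $[0,1)$ into intervals of lengths $p(a,b)$, and let $(X_0,X_1)=(a,b)$ when $U$ falls in the corresponding interval.

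The intervals on which $X_k=x\ne X_{1-k}$ have total length $P_k(x)-p(x,x)\ge P_k(x)-\Psi_x$. Choose a Borel subset $F_{x,k}$ of their union with length exactly $P_k(x)-\Psi_x$. The sets $F_{x,0}$ and $F_{x,1}$ are disjoint, so we may put
\[
Y(x)=\begin{cases}W_{x,k}&\text{if }U\in F_{x,k},\quad k=0,1,\\ V_x&\text{otherwise.}\end{cases}
\]
Let $g$ be the law of the resulting response type, so that $p_g=p$.

The event $\{X_k=x\}$ has probability $P_k(x)$, contains $\{U\in F_{x,k}\}$, and is disjoint from $\{U\in F_{x,1-k}\}$. Hence $Y(x)=W_{x,k}$ on a part of it with probability $P_k(x)-\Psi_x$, and $Y(x)=V_x$ on the rest, which has probability $\Psi_x$. Both parts are determined by $U$, which is independent of the other draws. So $g[X_k=x,Y(x)\in B]$ equals the right side of \eqref{eq:split}, and $g$ is consistent.
\end{proof}

\subsection{Proofs for section \ref{sec:fosd}}\label{app:fosd}

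\begin{proof}[Proof of theorem \ref{thm:fosd}]
Call a partition $(\Lambda,\Lambda')$ of $N(S)$ \emph{admissible} if $M(S)\subset\Lambda$. By the definitions of $N$ and $M$, this is equivalent to:
\begin{equation}\label{eq:only}
\text{for each }b\in\Lambda',\text{ the only permitted type in }S\times\{b\}\text{ is }(b,b).
\end{equation}
When $\Lambda'\neq\emptyset$, \eqref{eq:only} implies (i)--(iii). Conversely, (ii) and (iii) give $N(\{a\})\setminus\{a\}\subset\Lambda$ for every $a\in S$, which is admissibility. When $\Lambda'=\emptyset$, \eqref{eq:tight} is \eqref{eq:fosd}. Thus statement 2 says that \eqref{eq:tight} holds for every $S$ and every admissible partition.

\medskip
\noindent\underline{\textbf{$2\Longleftrightarrow3$:}} Since $\Psi_b\le P_1(b)$, the right side of \eqref{eq:tight} is smallest at $\Lambda=M(S)$.

\medskip
\noindent\underline{\textbf{$1\Longrightarrow2$:}} For an admissible partition, theorem \ref{thm:main} and \eqref{eq:only} give
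\[
P_0(S)=p_g(S\times\Lambda)+\sum_{b\in\Lambda'}p_g(b,b)\le P_1(\Lambda)+\sum_{b\in\Lambda'}\Psi_b .
\]

\noindent\underline{\textbf{$2\Longrightarrow1$:}} Put $c=0$ on $R$. For permitted types put $c(a,a)=\Psi_a$, and $c(a,b)=1$ if $a\ne b$. Over the compact box $0\le p\le c$, choose $p$ to minimize $\sum_au_a^2+\sum_bv_b^2$, where
\[
u_a=P_0(a)-\sum_bp(a,b),\qquad v_b=\sum_ap(a,b)-P_1(b).
\]
Let $S=\{a:u_a>0\}$ and $T=\{b:v_b>0\}$. The derivative of the objective in $p(a,b)$ is $2(v_b-u_a)$, which is negative on $S\times T^c$ and positive on $S^c\times T$. By minimality,
\begin{align}\label{eq:foc}
p=c\ \text{ on }S\times T^c,\qquad p=0\ \text{ on }S^c\times T .
\end{align}
A row with $u_a>0$ cannot contain an entry equal to $1$, so $S\times T^c$ contains no permitted type with $a\neq b$. That is, $M(S)\subset T$, and the partition $\Lambda=N(S)\cap T$, $\Lambda'=N(S)\setminus T$ is admissible. By \eqref{eq:foc}, \eqref{eq:only}, and \eqref{eq:tight},
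\begin{align*}
\sum_{a\in S}u_a+\sum_{b\in T}v_b
&=P_0(S)-P_1(T)-p(S\times T^c)+p(S^c\times T)\\
&=P_0(S)-P_1(T)-\sum_{b\in\Lambda'}\Psi_b\ \le\ 0 .
\end{align*}
Every term on the left is positive, so $S=T=\emptyset$. The $u_a$ and $v_b$ are then all nonpositive. They add up to $P_0(\X)-P_1(\X)=0$, so they all vanish. Hence $p$ is a distribution satisfying \eqref{eq:AX}, \eqref{eq:AY}, and $p(R)=0$, and theorem \ref{thm:main} supplies $g$.

\medskip
For the last sentence of the theorem, repeat the two preceding arguments about $p$ with $P_1(b)$ in place of $\Psi_b$. The bound $p(b,b)\le P_1(b)$ is then implied by \eqref{eq:AX}, and every inequality \eqref{eq:tight} becomes \eqref{eq:fosd}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:mono}]
Here $R=\{(a,b):a>b\}$. If $S$ has least element $x$, then $N(S)=\{b:b\ge x\}$ and $M(S)=\{b:b>x\}$. So the right side of \eqref{eq:one} is $\Psi_x+\PP[X>x\mid Z=z_1]$, and its left side is largest when $S=\{a:a\ge x\}$.
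\end{proof}

\subsection{Proofs for section \ref{sec:many}}

\begin{proof}[Proof of proposition \ref{prop:many}]
For $k\in I$, let $B_k$ be the set of $y\in B$ at which $k$ is the smallest index attaining $\min_{j\in I}\phi_{x,j}(y)$. These sets are measurable and partition $B$. The event in question is contained in $\bigcup_{k\in I}\{X_k=x,\,Y(x)\in B_k\}$, so by \eqref{eq:cons} its probability is at most $\sum_{k\in I}\int_{B_k}\phi_{x,k}\,d\mu=\int_B\min_{k\in I}\phi_{x,k}\,d\mu$.
\end{proof}

\end{document}
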